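# Gradient Boosting for Loopy Conditional Random Fields without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting a conditional random field (CRF) requires control of the dense Hessian of its loss. Existing bounds obtain this control from a mixing rate, and they degrade when the labels are strongly dependent. We show that mixing is unnecessary if each label leaves a noisy trace in the input. For every label distribution, the loss has a separable quadratic upper bound around the true model. The bound holds for all step sizes and all sums of depth-$k$ regression trees. Its constant is linear in $k$ and independent of the number of nodes and of the interaction strength. We also show that pseudolikelihood controls likelihood for correctly specified CRFs of bounded width, including fully connected ones, even when Gibbs sampling is exponentially slow. Such CRFs can therefore be boosted without inference at the statistical rate of exact maximum likelihood. Examples show that our rank condition on the inputs is necessary and that the linear dependence on depth is optimal.

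## 1 Introduction

Conditional random fields [21] predict many dependent labels from one input, and gradient boosting can learn their potentials as sums of regression trees [10]. The difficulty is that a small change in every potential can move all $n$ labels together. The curvature of the loss can then be $n$ times larger than for independent labels.

Chen, Singh and Guestrin [6] controlled this effect on tree-shaped models. They bounded the Hessian by a diagonal matrix computed from Markov chain mixing rates, and asked for an extension to loopy models. Loops raise two obstacles: mixing fails at low temperature, and the marginals in the gradient are hard to compute. Pseudolikelihood [5] avoids the marginals. However, its known size-independent comparisons with likelihood again assume a form of mixing [2, 8, 20].

In this paper, we replace the assumption on the labels by one on the inputs. We ask that each label influence some features of the input, as a letter influences its image. The influence may be weak, and the learner need not know which features carry it. We prove a global diagonal bound on the loss (Theorem 2.1) and a version for fully connected graphs (Theorem 3.1). For correctly specified models, these give a size-independent comparison between likelihood and pseudolikelihood (Theorem 4.1). They also give convergence rates for boosting without inference (Theorem 4.2) and with it (Theorem 4.3).

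## 2 Overview of Method

**Model Formalization** Let $P$ be the joint law of a feature vector $x$ and labels $y\in[K]^n$. Let $\mathcal A$ be a family of sets of nodes, called scopes. A potential $\phi$ consists of bounded functions $\phi_A(x,y_A)$ and defines

$$P_\phi(y|x)\propto e^{\phi(x,y)},\qquad \phi(x,y)=\sum_{A\in\mathcal A}\phi_A(x,y_A).$$

In a pairwise model the scopes are the nodes and edges of a graph, and we write $\phi_{uv}(x,a,b)=\phi_{vu}(x,b,a)$. We measure an update $\delta$ to the potential in the least squares norm

$$|\delta_A(x)|^2=\sum_a\delta_A(x,a)^2,\qquad \|\delta\|^2=\sum_A\mathbb E|\delta_A(x)|^2 .$$

**Training Objective** The loss is $L(\phi)=-\mathbb E\ln P_\phi(y|x)$. Define

$$\psi_x(\delta)=\ln\mathbb E[e^{\delta}|x]-\mathbb E[\delta|x],\qquad \psi(\delta)=\mathbb E\,\psi_x(\delta). \tag{1}$$

The function $\psi_x$ is convex and nonnegative, and $\psi_x(0)=0$. Adding a function of $x$ to $\delta$ does not change it. If $P(y|x)=P_{\phi^*}(y|x)$, then $\psi_x(\delta)=\mathrm{KL}(P_{\phi^*}(\cdot|x)\,\|\,P_{\phi^*+\delta}(\cdot|x))$ and $\psi(\delta)=L(\phi^*+\delta)-L(\phi^*)$.

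**Challenges for Loopy Models** The Hessian of $\psi$ at zero is the form $\mathbb E\operatorname{Var}(\delta|x)$. If the labels have two competing phases, this variance can be of order $n^2$ while $\|\delta\|^2$ is of order $n$. A Hessian bound alone would also be insufficient, since a finite step can make an exponentially rare phase dominant.

**Our Approach** We construct a function of $x$ that predicts the score $\delta(x,y)$. Its error is small because of the noise in the input, whatever the dependence among the labels.

**Definition 2.1.** A group of scopes $\mathcal G\subseteq\mathcal A$ is *$(M,R)$-observed* if the features can be split into a context $z$ and blocks $(o_A)_{A\in\mathcal G}$ as follows. Given $(z,y)$, the blocks are independent, and the law $W_{A,a}$ of $o_A$ depends only on $z$ and $a=y_A$. Moreover:

1. $W_{A,a}\le R\,W_{A,b}$ for all $a,b$.
2. There are functions $\hat\mu_{A,a}(z,o_A)$ with $\int\hat\mu_{A,a}\,dW_{A,b}=\mathbf 1(a=b)$ and $\sum_a|\hat\mu_{A,a}|\le M$.

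The inputs are *$(\chi,M,R)$-informative* if $\mathcal A$ can be partitioned into $\chi$ such groups. Each group may use its own splitting.

Note that $M,R\ge1$. Given condition 1, condition 2 is a quantitative form of linear independence of the laws $W_{A,a}$: one obtains $\hat\mu$ by inverting the Gram matrix of their densities. Two families of examples follow.

*Independent noise.* This means that the group of all nodes is observed, with blocks $o_v$. The law of $(z,y)$ is arbitrary. Every matching is then $(M^2,R^2)$-observed, using blocks $(o_u,o_v)$ and products of the $\hat\mu$. By Vizing's theorem, the inputs are $(\Delta+2,M^2,R^2)$-informative for any graph of maximum degree $\Delta$.

*Dependent noise.* Multiply such a joint law by $\exp\sum h_{uv}(o_u,o_v)$ and renormalize. Here the sum runs over a second graph of maximum degree $\Delta'$, and $|h_{uv}|\le h_0$. Group together scopes that are disjoint and not adjacent in the second graph. Greedy coloring bounds $\chi$ in terms of $\Delta$ and $\Delta'$. With the other blocks placed in the context, $W_{A,a}$ is tilted by a factor $e^h$ that does not depend on $a$. Replacing $\hat\mu_{A,a}$ by $\hat\mu_{A,a}e^{-h}\int e^h dW_{A,a}$ shows that both constants grow by at most $e^{4\Delta'h_0}$. Thus the noise need not mix either.

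An update has *degree at most $k$*, where $k\ge1$, if in every splitting each $\delta_A(\cdot,a)$ is a finite sum of bounded terms that depend on the context and at most $k$ blocks. Under independent noise we count the blocks $o_v$. A sum of any number of depth-$k$ trees, splitting on any features of the whole input, has degree at most $k$.

**Theorem 2.1.** *If the inputs are $(\chi,M,R)$-informative, then every update of degree at most $k$ satisfies*

$$\psi(\delta)\le\Gamma\|\delta\|^2,\qquad \Gamma=22\,\chi kM^2R^2. \tag{2}$$

There is no remainder term and no restriction on the size of $\delta$. The labels may obey hard constraints.

## 3 Upper Bound Derivation using Unbiased Estimators

In this section, we first treat potentials that read only their own block. We then write a general update as an average of such potentials. We start from a standard self-normalized inequality [4].

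**Lemma 3.1.** *If $Z_j$ are independent, bounded and centered, then $\mathbb E\exp\sum_j\left(Z_j-\tfrac12Z_j^2-\tfrac12\mathbb EZ_j^2\right)\le1$.*

*Proof.* We have $e^{t-t^2/2}\le1+t+t^2/2$ for all $t$. For $t\le0$ this holds already for $e^t$, and for $t\ge0$ it follows from $t-t^2/2\le\ln(1+t)$. Hence $\mathbb Ee^{Z_j-Z_j^2/2}\le e^{\mathbb EZ_j^2/2}$. Now multiply over $j$. □

**Lemma 3.2.** *Let $g$ be supported on an $(M,R)$-observed group, and let each $g_A$ depend on $x$ only through $(z,o_A)$. Then $\psi(g)\le4M^2R\|g\|^2$.*

*Proof.* Define

$$s_A^2=\max_b\int|g_A(z,o)|^2W_{A,b}(do),\qquad \hat g_A(x)=\sum_a\hat\mu_{A,a}(z,o_A)\int g_A(z,o,a)W_{A,a}(do).$$

Then $|\hat g_A|\le Ms_A$ and $\mathbb E|g_A|^2\le\mathbb Es_A^2\le R\,\mathbb E|g_A|^2$. Given $(z,y)$, the variables $Z_A=g_A(x,y_A)-\hat g_A(x)$ are independent and centered, and

$$\tfrac12\sum_A\left(Z_A^2+\mathbb E[Z_A^2|z,y]\right)\le V(x):=\sum_A\left(|g_A(x)|^2+(1+2M^2)s_A^2\right).$$

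Put $\hat g=\sum_A\hat g_A$. Lemma 3.1 gives $\mathbb Ee^{g-\hat g-V}\le1$. Since $\hat g$ and $V$ depend only on $x$, Jensen's inequality yields $\mathbb E\ln\mathbb E[e^g|x]\le\mathbb E\hat g+\mathbb EV$. Finally, $\mathbb E\hat g=\mathbb Eg$ and $\mathbb EV\le(2+2M^2)R\|g\|^2$. □

A tree at one node may read the blocks of other nodes, which destroys the independence used above. We restore it by removing a random set of blocks in an unbiased way.

Let $S\subseteq\mathcal G$ contain each scope independently with probability $p=1/(1+kR)$. Let $J_A$ integrate out $o_A$ against $W_{A,a_0}$, for a fixed labeling $a_0$ of $A$. Set

$$N_A=J_A\ \text{ if }A\in S,\qquad N_A=\frac{I-pJ_A}{1-p}\ \text{ if }A\notin S.$$

These operators commute, do not involve $y$, and satisfy $\mathbb E_SN_A=I$.

**Lemma 3.3.** *Let $h(x)$ have degree at most $k$, let $\mathcal B\subseteq\mathcal G$, and put $h^S=\prod_{A\notin\mathcal B}N_Ah$. Then $h^S$ does not read the blocks in $S\setminus\mathcal B$, and it depends on $S$ only through $S\setminus\mathcal B$. Moreover,*

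$$\mathbb E_Sh^S=h,\qquad \mathbb E_S\mathbb E(h^S)^2\le e\,\mathbb Eh^2 .$$

*Proof.* Only the inequality needs proof. Condition on $z$, $y$ and the blocks in $\mathcal B$. Let $f(o_A)$ be centered under $W=W_{A,y_A}$. Since $J_Af=\int f\,(dW_{A,a_0}/dW-1)\,dW$, Cauchy–Schwarz gives $(J_Af)^2\le(R-1)\mathbb Ef^2$. Therefore

$$\mathbb E_S\mathbb E(N_Af)^2=\frac{\mathbb Ef^2+p(J_Af)^2}{1-p}\le\left(1+\frac1k\right)\mathbb Ef^2 .$$

The operator $N_A$ fixes constants and maps centered functions of $o_A$ to centered functions of the pair $(o_A,\mathbf 1(A\in S))$. These pairs are independent. Hence the tensor product of the $N_A$ preserves the orthogonality of the components in the Hoeffding decomposition of $h$. Each component involves at most $k$ blocks, so its squared norm grows by at most $(1+1/k)^k\le e$. □

*Proof of Theorem 2.1.* Let $\delta^{\mathcal G}$ be the part of $\delta$ on one group. Apply Lemma 3.3 to $\delta_A(\cdot,a)$ with $\mathcal B=\{A\}$, and set $g^S_A=p^{-1}\mathbf 1(A\in S)\,\delta_A^S$. Then

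$$\mathbb E_Sg^S=\delta^{\mathcal G},\qquad \mathbb E_S\|g^S\|^2\le\frac ep\|\delta^{\mathcal G}\|^2.$$

For fixed $S$, move the blocks outside $S$ into the context. The group $S$ is then observed, and Lemma 3.2 applies to $g^S$. By convexity,

$$\psi(\delta^{\mathcal G})\le\mathbb E_S\psi(g^S)\le4eM^2R(1+kR)\|\delta^{\mathcal G}\|^2\le22kM^2R^2\|\delta^{\mathcal G}\|^2 .$$

Convexity also gives $\psi(\delta)\le\chi^{-1}\sum_{\mathcal G}\psi(\chi\delta^{\mathcal G})$, and Eq. (2) follows. □

On a fully connected graph, $\chi$ grows with $n$. We remove this dependence by measuring a pairwise update through its local fields $F_v$:

$$F_v(x,y,a)=\delta_v(x,a)+\sum_{u\ne v}\delta_{uv}(x,y_u,a),\qquad Q(\delta;x,y)=\sum_{v,a}F_v(x,y,a)^2,$$

$$D_1(\delta)=\mathbb E\,Q(\delta;x,y),\qquad D_2(\delta)=\sum_{u<v}\mathbb E|\delta_{uv}(x)|^2 .$$

**Theorem 3.1.** *Assume independent noise. There is $C=C(K,M,R)$ such that every pairwise update of degree at most $k$, on any graph, satisfies*

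$$\mathbb E\min\{1,\psi_x(\delta)\}\le Ck^2\left(D_1(\delta)+D_2(\delta)\right).$$

The proof is in Supplement A. It reduces the update to node potentials plus a bilinear remainder, and treats the remainder by two rounds of self-normalization.

## 4 Gradient Boosting for Loopy CRF

From now on the model is correctly specified, so that $P(y|x)=P_{\phi^*}(y|x)$. A pairwise potential has *width at most $\lambda$* if, for all $x$ and $v$,

$$\max_a|\phi_v(x,a)|+\sum_u\max_{a,b}|\phi_{uv}(x,a,b)|\le\lambda.$$

The constant $\lambda$ can be arbitrarily large. Every probability $P_\phi(y_v|x,y_{-v})$ is then at least $\beta=e^{-2\lambda}/K$. Below, $C$ and $c$ denote positive constants that depend only on $K,M,R,\lambda$.

The pseudolikelihood loss and its excess risk are

$$\ell(\phi;x,y)=-\sum_v\ln P_\phi(y_v|x,y_{-v}),\qquad \tilde\psi(\delta)=\mathbb E\ell(\phi^*+\delta)-\mathbb E\ell(\phi^*).$$

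Call $\delta$ *balanced* if each $\delta_v$ and $\delta_{uv}$ sums to zero over each label argument. Any update can be balanced by moving label averages into lower order terms. This preserves its degree and graph, and changes $\delta(x,y)$ only by a function of $x$. Below we evaluate $Q,D_1,D_2$ on the balanced version. Write $\nabla_v\delta=\delta-\mathbb E[\delta|x,y_{-v}]$.

**Lemma 4.1.** *If $\phi^*$ has width at most $\lambda$, then every pairwise update satisfies*

$$\beta D_1\le\sum_v\mathbb E(\nabla_v\delta)^2\le D_1,\qquad D_2\le CD_1,\qquad \mathbb E\Big(\sum_v\nabla_v\delta\Big)^2\le CD_1 .$$

The proof is in Supplement B. We can now compare the two losses.

**Theorem 4.1.** *Let $\phi^*$ and $\phi^*+\delta$ be pairwise potentials of width at most $\lambda$, and let $\delta$ have degree at most $k$.*

*(a) If the graph has maximum degree $\Delta\ge1$ and the inputs are $(\chi,M,R)$-informative, then*

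$$\frac{\tilde\psi(\delta)}{\Delta+1}\le\psi(\delta)\le C\chi\Delta k\,\tilde\psi(\delta).$$

*(b) Under independent noise, on any graph,*

$$\mathbb E\|P_{\phi^*}(\cdot|x)-P_{\phi^*+\delta}(\cdot|x)\|_{tv}^2\le\mathbb E\min\{1,\psi_x(\delta)\}\le Ck^2\,\tilde\psi(\delta).$$

*In this case every pairwise $\delta$ of degree at most $k$, of any width, also satisfies the Poincaré inequality*

$$\mathbb E\operatorname{Var}(\delta|x)\le Ck^2\sum_v\mathbb E\operatorname{Var}(\delta|x,y_{-v}). \tag{3}$$

*Proof.* Balance $\delta$ and consider $t\mapsto\ell(\phi^*+t\delta;x,y)$ on $[0,1]$. Its derivative at zero is $-\sum_v\nabla_v\delta$. Its second derivative is the sum over $v$ of the variance of $F_v(x,y,\cdot)$ under a law whose probabilities are at least $\beta$. Since $\sum_aF_v=0$, this sum lies between $\beta Q$ and $Q$. Thus

$$\frac\beta2Q\le\ell(\phi^*+\delta)-\ell(\phi^*)+\sum_v\nabla_v\delta\le\frac12Q,\qquad\text{and so}\qquad\frac\beta2D_1\le\tilde\psi\le\frac12D_1. \tag{4}$$

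For (a), the definition of $F_v$ gives $|\delta_v|^2\le2\sum_aF_v^2+2\Delta\sum_u|\delta_{uv}|^2$. Lemma 4.1 then gives $\|\delta\|^2\le C\Delta D_1$, and the upper bound follows from Theorem 2.1 and Eq. (4).

For the lower bound, partition the nodes into $\Delta+1$ independent sets. Under both models, the labels in one set are independent given the other labels. By the chain rule for KL divergence, the terms of $\tilde\psi$ from that set sum to at most $\psi$.

Part (b) follows from Pinsker's inequality, Theorem 3.1, Lemma 4.1 and Eq. (4). For Eq. (3), apply Theorem 3.1 to $t\delta$, divide by $t^2$, let $t\to0$, and use Lemma 4.1. □

Theorem 4.1 lets us boost the pseudolikelihood and obtain guarantees for the likelihood. Let $\mathcal H$ be a finite set of weak learners, each a pairwise potential of width at most $\lambda$ and degree at most $k$. Parameter sharing is built into $\mathcal H$. Let $\hat\ell$ be the average of $\ell$ over $m$ independent examples.

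**Algorithm 1** Boosting without inference

> Choose any $\phi_0\in\mathcal H$. For $t=0,\dots,T-1$:
> 1. Compute $P_{\phi_t}(\cdot|x,y_{-v})$ for every example and node, and hence the gradient of $\hat\ell$ at $\phi_t$.
> 2. Find $h_t\in\mathcal H$ that minimizes the derivative of $\hat\ell$ at $\phi_t$ in direction $h_t$.
> 3. Set $\phi_{t+1}=\phi_t+\frac2{t+2}(h_t-\phi_t)$.

**Relation to LogitBoost** The objective is the multi-class logistic loss of LogitBoost [14], with the neighboring labels supplied as features. The algorithm uses neither the blocks nor the estimators $\hat\mu$.

**Time Complexity** With edge set $\mathcal E$, a round costs $O(m(n+|\mathcal E|)K^2)$ operations, plus the cost of fitting and evaluating one weak learner. Treewidth plays no role.

**Convergence Analysis** Let $d$ be the dimension of the span of $\mathcal H$. Let $\kappa$ be such that, almost surely, $Q(\delta;x,y)\le\kappa D_1(\delta)$ for all $\delta$ in this span. This is the usual leverage bound for regression with random design. For example, suppose the span has a basis with bounded local fields, in which the form $D_1/n$ has eigenvalues bounded below. Then $\kappa=O(d)$ for all $n$.

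**Theorem 4.2.** *Suppose $\phi^*\in\operatorname{conv}\mathcal H$ and $m\ge8\kappa\ln(2d/\eta)$. Put $\zeta=\frac d{\eta m}+\frac nT$. With probability at least $1-\eta$, Algorithm 1 achieves*

$$\begin{aligned}L(\phi_T)-L(\phi^*)&\le C\chi\Delta k\,\zeta&&\text{in setting (a) of Theorem 4.1},\\ \mathbb E\|P_{\phi^*}(\cdot|x)-P_{\phi_T}(\cdot|x)\|_{tv}^2&\le Ck^2\zeta&&\text{in setting (b)}.\end{aligned}$$

The proof is in Supplement C. These errors concern the joint law of all $n$ labels. The statistical term does not involve $n$, and it has the order of the asymptotic risk $d/(2m)$ of exact maximum likelihood. Per node, the excess loss in (a) is $O(1/T+d/(mn))$, as if all $mn$ labels were independent examples.

When marginals can be computed, as on trees, the width assumption can be dropped. We state this for the population loss. Let $\mathcal V$ be a finite-dimensional space of updates of degree at most $k$. Extend the least squares norm to targets $r_A(x,y,a)$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. A weak learner has *edge* $\theta\in(0,1]$ if for each target $r$ it returns $h\in\mathcal V$ with $\|\Pi r-h\|^2\le(1-\theta^2)\|\Pi r\|^2$.

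We use the residual scheme of [17]. Let $G_t$ have entries $\mathbf 1(y_A=a)-P_{\phi_t}(y_A=a|x)$. Starting from $r_0=0$, fit $h_t$ to $r_t+G_t$ and set

$$\phi_{t+1}=\phi_t+\epsilon h_t,\qquad r_{t+1}=r_t+G_t-h_t .$$

**Theorem 4.3.** *Let the inputs be $(\chi,M,R)$-informative and let $\phi_0-\phi^*\in\mathcal V$. With the fixed step $\epsilon=\theta^2/(8\Gamma)$,*

$$\sum_{t\ge0}\left(L(\phi_t)-L(\phi^*)\right)\le\frac{4\Gamma}{\theta^2}\|\phi_0-\phi^*\|^2 .$$

*In particular, $L(\phi_t)\to L(\phi^*)$, and the excess loss of the average of the first $T$ iterates is at most the right side divided by $T$.*

*Proof.* Put $d_t=\phi_t-\phi^*$, $u_t=\Pi G_t$ and $b_t=\Pi r_t$. The gradient of $\psi$ on $\mathcal V$ at $d_t$ is $-u_t$. Convexity and Theorem 2.1 give $\psi(d_t)-\langle u_t,\delta-d_t\rangle\le\Gamma\|\delta\|^2$ for all $\delta\in\mathcal V$. Taking $\delta=-u_t/(2\Gamma)$ yields

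$$\langle u_t,d_t\rangle\le-\psi(d_t)-\frac{\|u_t\|^2}{4\Gamma}.$$

Let $\rho=\sqrt{1-\theta^2}$. The edge condition gives $\|b_t\|\le\sum_{j=1}^t\rho^j\|u_{t-j}\|$, so

$$\sum_{t<T}\left(2\langle u_t,b_t\rangle+\|u_t\|^2\right)\le\frac{1+\rho}{1-\rho}\sum_{t<T}\|u_t\|^2\le\frac4{\theta^2}\sum_{t<T}\|u_t\|^2 .$$

The sequence $s_t=d_t+\epsilon b_t$ satisfies $s_{t+1}=s_t+\epsilon u_t$. Expanding its squared norm gives

$$0\le\|s_T\|^2\le\|d_0\|^2-2\epsilon\sum_{t<T}\psi(d_t)+\left(\frac{4\epsilon^2}{\theta^2}-\frac\epsilon{2\Gamma}\right)\sum_{t<T}\|u_t\|^2 .$$

The last coefficient is zero, which proves the bound. The claim about the average follows by convexity. □

## 5 Related Work

The diagonal Hessian bound of [6] is a form of what is now called spectral independence [3]. It holds on trees, for every input and every iterate, with a factor that can grow linearly in $n$. Theorem 2.1 holds on all graphs with a size-independent factor, but on average over inputs and around the true model. For loopy likelihood training, Domke [11] obtains guarantees by restricting the parameters to a fast-mixing set.

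Koehler, Heckett and Risteski [20] and Anari et al. [2] compare pseudolikelihood with likelihood through approximate tensorization of entropy, which implies rapid mixing. Daskalakis, Kandiros and Yao [8] use a modified log-Sobolev inequality. For unconditional Ising models under bounded width alone, their total variation guarantee needs $\tilde O(n^4)$ samples for $O(n^2)$ parameters. Pabbaraju et al. [23] bound a Poincaré constant restricted to polynomials, with a loss polynomial in the dimension. Sutton and McCallum [24] suggested that information in the inputs makes local training easier for conditional models. To our knowledge, Theorem 4.1 is the first size-independent result of this kind that assumes no mixing.

Several of our tools are borrowed. Gaussian observations bound the expected posterior covariance for every prior [12, 13]. This is the closest precursor of Theorem 2.1, and it corresponds to infinitesimal node updates that do not depend on $x$. Unbiased estimation by channel inversion appears in denoising [26] and in learning from corrupted samples [15]. Supplement A uses decoupling by a random partition [9] and the Gaussian mixture method for self-normalized sums [1]. Bounds like Lemma 4.1 appear for Ising models in [7]. Optimization under a quadratic upper bound at the minimizer is studied in [16]. The boosting schemes come from [17, 18], and tree potentials have been trained by pseudolikelihood in [19, 22]. Our contribution is the inequalities for input-dependent updates and the guarantees that follow from them.

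## 6 Examples

In this section, we test the assumptions on explicit models. Except in the first example, labels and observations lie in $\{\pm1\}$, and the noise is independent with $\mathbb E[o_v|y]=\sigma y_v$ for some $0<\sigma\le1/2$. We can take $\hat\mu_{v,a}=(1+ao_v/\sigma)/2$, so $M=1/\sigma$ and $R\le3$.

**The Rank Condition** Suppose the emission laws $W_1,\dots,W_K$ are linearly dependent. The positive and negative parts of a dependence give label distributions $\pi,\pi'$ with disjoint supports and the same emission law. Toss a fair coin and draw all labels independently from $\pi$ or from $\pi'$ accordingly. The coin is independent of $x$. For $\delta_v=t\,\mathbf 1(y_v\in\operatorname{supp}\pi)$, we have $\psi=\ln\cosh(tn/2)$ and $\|\delta\|^2\le Kt^2n$. Letting $t\to0$ forces $\Gamma\ge n/(8K)$.

Hence, for a fixed channel with bounded likelihood ratios, node updates admit a size-independent bound for all label distributions *if and only if* the emission laws are linearly independent.

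**Depth and Noise Level** Let all labels equal one fair sign $s$, and take $\delta_v=t\,g(x)y_v$. As $t\to0$,

$$\frac{\psi(\delta)}{\|\delta\|^2}\to\frac{n\,\mathbb E[g^2\operatorname{Var}(s|x)]}{4\,\mathbb Eg^2}.$$

For even $n=k$, the depth-$k$ tree $g=\mathbf 1(\sum_vo_v=0)$ gives $\Gamma\ge k/4$.

Next take $g=1$ and $n=\lfloor1/(4\sigma^2)\rfloor$. The two laws of $x$ given $s$ have total variation distance at most $\sqrt{1-(1-\sigma^2)^n}\le1/2$. Thus $\mathbb E\operatorname{Var}(s|x)\ge1/2$ and $\Gamma\ge M^2/64$. Neither the exponent of $k$ nor that of $M$ in Eq. (2) can be lowered.

**Other Iterates** With the same data and $\sigma=1/2$, consider the CRF with equality constraints and node potentials $y_v(o_v-\sigma)$. By the local central limit theorem, $|\sum_v(o_v-\sigma)|\le1$ with probability $\Omega(n^{-1/2})$. On that event, $\sum_vy_v$ has variance $\Omega(n^2)$ under this CRF. Its Hessian in that direction is therefore $\Omega(n^{3/2})$, so our bound cannot hold at every model.

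**Slow Mixing** Draw the labels from a ferromagnetic Ising model with coupling $J$ on a cubic graph with edge expansion $c_0>0$. Conditioning on $x$ adds fields of size $h=\operatorname{artanh}\sigma$. Consider the labelings in which each sign occupies at least $n/4$ nodes. Their total weight is at most $2^ne^{2hn-Jc_0n/2}$ times that of either constant labeling. For a large constant $J$, the Gibbs sampler therefore has an exponentially small spectral gap for *every* input. Theorem 4.1 still applies.

Without inputs, the same model has $\operatorname{Var}(\sum_vy_v)=\Omega(n^2)$, and Eq. (3) fails by a factor of order $n$.

**The Truncation** Let the labels be independent and uniform, and let $\delta=\frac Jn\sum_{u<v}y_uy_v$. Then $D_1+D_2=O(J^2)$. The all-plus labeling alone gives $\psi(\delta)\ge J(n-1)/2-n\ln4$. So the minimum with 1 cannot be removed from Theorem 3.1.

## 7 Conclusion

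We have shown that informative inputs can replace mixing in the analysis of CRF boosting. Along directions spanned by shallow trees, they give size-independent upper bounds on the loss for any label distribution. For models of bounded width, they make pseudolikelihood training as accurate as exact training, up to constants. The learning guarantees assume a correctly specified model, and the constants in Theorems 4.1 and 4.2 grow exponentially with the width. They do not make inference at test time tractable. Extending the comparison to misspecified models remains open.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[2] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.

[3] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

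[4] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

[5] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.

[6] T. Chen, S. Singh, and C. Guestrin. Gradient boosting for conditional random fields. Manuscript, 2014.

[7] Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

[8] C. Daskalakis, V. Kandiros, and R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008, 2025.

[9] V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[10] T. Dietterich, G. Hao, and A. Ashenfelter. Gradient tree boosting for training conditional random fields. *JMLR*, 2008.

[11] J. Domke. Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *NIPS*, 2015.

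[12] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.

[13] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

[14] J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 2000.

[15] S. Goel, D. Kane, and A. Klivans. Learning Ising models with independent failures. *COLT*, 2019.

[16] B. Goujaud, A. Taylor, and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. Preprint, 2022.

[17] A. Grubb and J. A. Bagnell. Generalized boosting algorithms for convex optimization. *ICML*, 2011.

[18] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

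[19] T. Khot, S. Natarajan, K. Kersting, and J. Shavlik. Learning Markov logic networks via functional gradient boosting. *ICDM*, 2011.

[20] F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

[21] J. Lafferty, A. McCallum, and F. Pereira. Conditional random fields: probabilistic models for segmenting and labeling sequence data. *ICML*, 2001.

[22] S. Nowozin, C. Rother, S. Bagon, T. Sharp, B. Yao, and P. Kohli. Decision tree fields. *ICCV*, 2011.

[23] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, and A. Risteski. Provable benefits of score matching. *NeurIPS*, 2023.

[24] C. Sutton and A. McCallum. Piecewise training for undirected models. *UAI*, 2005.

[25] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[26] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger. Universal discrete denoising: known channel. *IEEE Transactions on Information Theory*, 2005.

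## Supplementary Material

### A Proof for Theorem 3.1

Call an edge function $Y_{uv}(x,a,b)$ *degenerate* if integrating $o_u$ against $W_{u,a}$ gives zero, and so does integrating $o_v$ against $W_{v,b}$, for all values of the other arguments.

**Lemma A.1.** *Assume independent noise. Let $S_1,S_2$ be disjoint sets of nodes, and move all other blocks into the context $z$. Let $Y=\sum_{u\in S_1,v\in S_2}Y_{uv}$, where each $Y_{uv}$ is degenerate and depends on $x$ only through $(z,o_u,o_v)$. Then there is $V(x)\ge0$ with $\mathbb EV\le8(1+R)^2\sum\mathbb E|Y_{uv}|^2$ such that, for all $t>0$,*

$$\mathbb E\left[\psi_x(tY)\,\mathbf 1(t^2V\le1)\right]\le2t^2\,\mathbb EV .$$

*Proof.* Given $z$, consider the Hilbert space $\bigoplus_{v\in S_2,\,b\in[K]}\left(\mathbb R\oplus L^2(W_{v,b})\right)$. For $u\in S_1$, let $X_u(o,a)$ be the vector whose $(v,b)$ entry is

$$\big(Y_{uv}(z,o,o_v,a,b),\ Y_{uv}(z,o,\cdot\,,a,b)\big).$$

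Define

$$X=\sum_uX_u(o_u,y_u),\qquad B=\sum_{u,a}\left(X_u(o_u,a)^{\otimes2}+\int X_u(o,a)^{\otimes2}\,W_{u,a}(do)\right),\qquad V=8\operatorname{tr}B.$$

The positive operator $B$ depends only on $x$. By condition 1, each integral in its trace costs at most a factor $R$ in expectation, which gives the stated bound on $\mathbb EV$. Since $V$ is quadratic in $Y$, it suffices to treat $t=1$. Let $G=\{V\le1\}$.

First condition on $(z,y,o_{S_1})$. The variables $Z_v=\sum_uY_{uv}$ are independent and centered, and $\sum_v(Z_v^2+\mathbb EZ_v^2)\le\|X\|^2$. Lemma 3.1 applied to $2Z_v$ gives

$$\mathbb E\exp\left(2Y-2\|X\|^2\right)\le1. \tag{5}$$

Next condition on $(z,y,o_{S_2})$. The vectors $X_u(o_u,y_u)$ are independent and centered. For every fixed vector $g$, Lemma 3.1 gives $\mathbb E\exp(\langle g,X\rangle-\frac12\langle g,Bg\rangle)\le1$. Integrate over $g\sim N(0,8I)$ in a finite-dimensional subspace. If $X'$ and $B'$ are the projection of $X$ and the compression of $B$ to that subspace, we obtain

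$$\mathbb E\left[\det(I+8B')^{-1/2}\exp\left(\tfrac12\langle X',(I/8+B')^{-1}X'\rangle\right)\right]\le1 .$$

The determinant is at most $e^V$, and on $G$ we have $(I/8+B')^{-1}\succeq4I$. Letting the subspace increase and using monotone convergence gives

$$\mathbb E\left[\mathbf 1_G\exp\left(2\|X\|^2-V/2\right)\right]\le1. \tag{6}$$

By Cauchy–Schwarz, Eqs. (5) and (6) imply $\mathbb E[\mathbf 1_Ge^{Y-V/4}]\le1$. Using $\ln s\le s-1$ and $P(G^c)\le\mathbb EV$, we get

$$\mathbb E\left[\mathbf 1_G\ln\mathbb E[e^Y|x]\right]\le\tfrac14\mathbb EV+P(G^c)\le\tfrac54\mathbb EV .$$

Given $(z,y)$, the terms $Y_{uv}$ are centered and orthogonal. Hence $\mathbb EY=0$ and $\mathbb EY^2\le\mathbb EV/8$, so

$$-\mathbb E[\mathbf 1_GY]=\mathbb E[\mathbf 1_{G^c}Y]\le\mathbb EV/\sqrt8.$$

Adding the last two bounds proves the lemma. □

*Proof of Theorem 3.1.* **Decomposition.** For a function $f(x,y)$, define

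$$U_uf=\sum_a\hat\mu_{u,a}(z,o_u)\int f\big|_{o_u=o,\;y_u=a}\,W_{u,a}(do).$$

These operators commute, and $U_uf$ does not depend on $y_u$. For each value of $y_u$, the function $f-U_uf$ integrates to zero against $W_{u,y_u}$. The operator $U_u$ raises the degree by at most one, and Definition 2.1 gives

$$\mathbb E(U_uf)^2\le M^2R\sum_a\mathbb E\left(f|_{y_u=a}\right)^2. \tag{7}$$

Set $\hat F_v=\delta_v+\sum_{u\ne v}U_u\delta_{uv}$ and $Y_{uv}=(I-U_u)(I-U_v)\delta_{uv}$. Then $\hat F=\sum_v\hat F_v$ consists of node potentials, each $Y_{uv}$ is degenerate, and

$$\delta=\hat F+Y-\sum_{u<v}U_uU_v\delta_{uv},\qquad Y=\sum_{u<v}Y_{uv}.$$

The subtracted sum depends only on $x$. Therefore $\psi_x(\delta)\le\frac12\psi_x(2\hat F)+\frac12\psi_x(2Y)$.

**Node part.** Fix $v$ and $a$. We have $F_v(x,y,a)-\hat F_v(x,a)=\sum_u\xi_u$, where $\xi_u=(I-U_u)\delta_{uv}(x,y_u,a)$. Given $(z,y)$, each Hoeffding component of $\xi_u$ involves block $u$ and at most $k+1$ blocks in total. So at most $k+1$ of the $\xi_u$ contribute to any one component, and

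$$\mathbb E\Big(\sum_u\xi_u\Big)^2\le(k+1)\sum_u\mathbb E\xi_u^2.$$

With Eq. (7), this gives $\|\hat F\|^2\le C(D_1+kD_2)$. Theorem 2.1, applied to the single group of nodes with degree $k+1$, yields $\psi(2\hat F)\le Ck^2(D_1+D_2)$.

**Edge part.** Draw $S$ as in Lemma 3.3, with $k+2$ in place of $k$. Split it into $S_1,S_2$ by fair coins, which we include in $\mathbb E_S$. Apply that lemma to $Y_{uv}$ with $\mathcal B=\{u,v\}$, which preserves degeneracy, and set

$$Y^S=\frac2{p^2}\sum_{u\in S_1,v\in S_2}Y^S_{uv}.$$

A given pair has one end in each of $S_1,S_2$ with probability $p^2/2$, so $\mathbb E_SY^S=Y$. Let $V_S$ be the function from Lemma A.1 for $4Y^S$, and put $\bar V(x)=\mathbb E_SV_S(x)$. Lemma 3.3 and Eq. (7) give

$$\mathbb E\bar V\le Cp^{-2}\sum_{u<v}\mathbb E|Y_{uv}|^2\le Ck^2D_2 .$$

For a given $x$, some sets $S$ may have large $V_S(x)$, so we rescale each one separately. Let $w_S(x)=2^j$, where $j\ge0$ is the least integer with $V_S(x)\le4^j$. Then $w_S\le1+2V_S$. Lemma A.1 with $t=2^{-j}$ gives

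$$\mathbb E\left[w_S\,\psi_x(4Y^S/w_S)\right]\le\sum_{j\ge0}2^j\cdot2\cdot4^{-j}\,\mathbb EV_S=4\,\mathbb EV_S .$$

If $\bar V(x)\le1/2$, then $\mathbb E_S[w_S/2]\le1$. Since $2Y=\mathbb E_S[(w_S/2)(4Y^S/w_S)]$, convexity and $\psi_x(0)=0$ then give

$$\psi_x(2Y)\le\tfrac12\,\mathbb E_S\left[w_S\,\psi_x(4Y^S/w_S)\right].$$

The event $\bar V>1/2$ has probability at most $2\mathbb E\bar V$. Hence $\mathbb E\min\{1,\psi_x(2Y)\}\le4\mathbb E\bar V\le Ck^2D_2$. Together with the node part, this proves the theorem. □

### B Proof for Lemma 4.1

*Proof.* Fix $x$ and take all expectations under $P(\cdot|x)$. We average over $x$ at the end. Since $\sum_aF_v=0$ and all one-site probabilities are at least $\beta$,

$$\beta\sum_aF_v^2\le\operatorname{Var}(\delta|y_{-v})\le\sum_aF_v^2 .$$

This proves the first claim. We next show that

$$\mathbb E\Big(\sum_v\nabla_v\delta\Big)^2\le C\,\mathbb EQ+2\sum_{u<v}|\delta_{uv}|^2. \tag{8}$$

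Fix $u\ne v$ and condition on all other labels. The law $\pi$ of $(y_u,y_v)$ is proportional to $\pi^\circ e^{\phi^*_{uv}}$ for a product law $\pi^\circ$. Under $\pi^\circ$, the corresponding operators $\nabla^\circ_u,\nabla^\circ_v$ are commuting orthogonal projections. Their product annihilates functions of one label. Thus

$$\mathbb E_{\pi^\circ}[\nabla_u^\circ\delta\,\nabla_v^\circ\delta]=\mathbb E_{\pi^\circ}(\nabla^\circ_u\nabla^\circ_v\delta_{uv})^2\le|\delta_{uv}|^2 .$$

Let $\tau_{uv}=\max|\phi^*_{uv}|\le\lambda$, and let $\omega$ be the oscillation of $\delta$ as a function of $(y_u,y_v)$. The laws $\pi$ and $\pi^\circ$ agree within a factor $e^{2\tau_{uv}}$, and so do their one-site conditionals. Therefore

$$\mathbb E_\pi[\nabla_u\delta\,\nabla_v\delta]\le|\delta_{uv}|^2+C\tau_{uv}\omega^2.$$

Changing one label at a time shows that $\omega\le2\max|F_u|+2\max|F_v|$. Since $\pi\ge\beta^2$, this gives $\omega^2\le C\,\mathbb E_\pi\sum_a(F_u^2+F_v^2)$. Sum over ordered pairs, use $\sum_u\tau_{uv}\le\lambda$, and add the diagonal terms. This proves Eq. (8).

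Now let $f=\sum_uf_u(y_u)$ be balanced, and put $q=\sum_u|f_u|^2$. The first claim, Cauchy–Schwarz and Eq. (8) give

$$\beta q\le\sum_u\mathbb E(\nabla_uf)^2=\operatorname{Cov}\Big(f,\sum_u\nabla_uf\Big)\le\sqrt{Cq\operatorname{Var}f},$$

so $\operatorname{Var}f\ge cq$. Apply this to $f=F_v(x,\cdot,a)-\delta_v(x,a)$ and sum over $v$ and $a$. We obtain $\sum_{u<v}|\delta_{uv}|^2\le C\,\mathbb EQ$, which is the second claim. Substituting it into Eq. (8) gives the third. □

### C Proof for Theorem 4.2

*Proof.* Algorithm 1 is the Frank–Wolfe method on $\operatorname{conv}\mathcal H$. Suppose the second derivative of a convex objective along every segment of the domain, parametrized by $[0,1]$, is at most $C_f$. Then this method has error at most $2C_f/(T+2)$ after $T\ge1$ rounds [18, Theorem 1]. The local fields of a difference of two elements of $\operatorname{conv}\mathcal H$ are at most $2\lambda$ in absolute value, so $C_f\le4\lambda^2n$. Hence

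$$\hat\ell(\phi_T)-\hat\ell(\phi^*)\le8\lambda^2n/T.$$

Give the span of $\mathcal H$ the Euclidean norm $\sqrt{D_1}$, after taking the quotient by its null directions. In orthonormal coordinates, the forms $Q(\cdot\,;x,y)$ of the $m$ examples are independent positive semidefinite matrices with mean $I$ and norm at most $\kappa$. The matrix Chernoff bound [25, Theorem 1.1] shows that their average is at least $I/2$, except with probability at most $de^{-m/(8\kappa)}\le\eta/2$.

Let $\hat s$ be the empirical average of the linear form $\delta\mapsto\sum_v\nabla_v\delta$. This form has mean zero, so Lemma 4.1 gives $\mathbb E|\hat s|^2\le Cd/m$. By Markov's inequality, $|\hat s|^2\le Cd/(\eta m)$ except with probability $\eta/2$.

Suppose both events hold, and let $\delta=\phi_T-\phi^*$. Averaging the first inequality of Eq. (4) over the sample gives

$$\frac\beta4D_1(\delta)\le\frac{8\lambda^2n}T+|\hat s|\sqrt{D_1(\delta)} .$$

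Thus $\tilde\psi(\delta)\le D_1(\delta)/2\le C\zeta$, and Theorem 4.1 gives both conclusions. □
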